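# Limiting Extrapolation when the Anchor Points Are Not Given

Claude

*Autonomous unpublished manuscript*

## Abstract

We study planning over horizon $H$ with a generative model when the optimal action-value function is linear in $d$ features. Zanette et al. showed that $K$ *given* anchor points with amplification factor $1+\kappa/H$ yield a sample complexity polynomial in $K$, $H$ and $e^{\kappa}$. We determine how much of this guarantee survives when such anchors merely exist. The planner knows $K$ and $\kappa$, and it searches the feature set with a linear optimization oracle. We give an algorithm whose number of samples and oracle calls is polynomial for bounded $\kappa$, together with a matching lower bound. For constant accuracy, $K$ and $d$ bounded by a fixed large power of $H$, and $2\le\kappa\le H^{1/4}$, the minimax number of samples plus oracle calls is $H^{\Theta(\kappa/\log\kappa)}$. Polynomial complexity in this model is therefore possible exactly up to amplification $1+O(1/H)$, whereas given anchors tolerate $1+O(\log H/H)$. The hard instances have exponentially many actions.

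## 1 Introduction

A linear representation of the optimal action-value function $Q^\star$ does not by itself make planning sample efficient [WAS21; WSG22]. One remedy, which restricts neither the transitions nor the values of other policies, is to limit extrapolation. Zanette, Lazaric, Kochenderfer and Brunskill [Zan+19] assume that every feature vector is a combination of $K$ anchor features, with coefficients of $\ell_1$-norm at most $C=1+\kappa/H$. When $Q^\star$ is linear, their algorithm LAVIER finds an $\epsilon$-optimal policy from $\widetilde O(KH^5e^{2\kappa}/\epsilon^2)$ samples.

The anchors are an input to LAVIER. Its authors suggest a greedy selection rule, without a bound on the number of anchors it selects, and leave adaptive selection open. Shariff and Szepesvári [SS20] likewise ask what structure would allow their core states to be discovered without scanning the state space. The difficulty is that the amplification factor is raised to the power $H$ in the guarantee. Approximating the best factor within a constant is of no use.

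In this paper we assume only that good anchors exist. The planner may ask for a state-action pair that maximizes a linear function of the features. This is the usual way of accessing a large feature set in linear bandits [AK08]. We obtain two results, both indexed by an integer $m$ that measures the search effort.

First, we show that $(KdH)^{O(m)}$ oracle calls and $(KdH)^{O(1+\kappa/\log m)}/\epsilon^2$ samples suffice when $Q^\star$ is linear, $K$ and $\kappa\le H$ are known, and $16\le m\le16H$. In particular, the polynomial guarantee of [Zan+19] for $C\le1+1/H$ holds without the anchors being supplied. The algorithm merges search directions $m$ at a time and loses one factor of $C$ at each level of merging.

Second, we show that this loss cannot be avoided. For large $H$, $1\le\kappa\le H^{1/4}$ and $32\le m\le H^{1/4}$, a planner with $H^m$ oracle calls needs $H^{\Omega(\kappa/\log m)}$ samples. The hard instances have $K$ and $d$ polynomial in $H$, and exponentially many actions. At $\kappa=\log H$, LAVIER solves them with polynomially many samples if it is handed the anchors. Without the anchors, the total cost is $H^{\Theta(\log H/\log\log H)}$.

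## 2 Preliminaries

We consider an MDP with state space $\mathcal S$, finite action space $\mathcal A$, horizon $H\ge2$ and initial state $s_0$. Rewards and transitions may depend on the timestep. As in [Zan+19], policies are deterministic, and both the random rewards and the optimal values $V_t^\star(s)$ lie in $[0,1]$. A policy $\pi$ is $\epsilon$-optimal if $V_1^\star(s_0)-V_1^\pi(s_0)\le\epsilon$.

At timestep $t$, the feature map $\phi_t:\mathcal S\times\mathcal A\to\mathbb R^d$ has a compact image $\Phi_t$ that spans $\mathbb R^d$. Let $w_t^\star$ minimize $\|w^\top\phi_t-Q_t^\star\|_\infty$, and let $\epsilon^{app}$ be the largest of these $H$ minima.

We identify an anchor with its feature vector, and remember a state-action pair that produces it. For a finite set $\mathcal K$, the interpolation norm is

$$\|x\|_{\mathcal K}=\min\Big\{\|\theta\|_1:\ x=\sum_{v\in\mathcal K}\theta_v v\Big\},\tag{1}$$

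with value $+\infty$ outside the span of $\mathcal K$. An instance is **$(K,C)$-anchored** if each $\Phi_t$ contains a set $\mathcal K_t^\star$ of at most $K$ points such that $\|x\|_{\mathcal K_t^\star}\le C$ for all $x\in\Phi_t$. This forces $d\le K$. Throughout,

$$C=1+\kappa/H,\qquad 0\le\kappa\le H,\qquad \Lambda=KdH.$$

The planner knows $K$ and $C$, but not the sets $\mathcal K_t^\star$. It has three operations:

- It can evaluate $\phi_t(s,a)$ at any $(t,s,a)$. These evaluations are free.
- It can draw a **sample** of the reward and next state at any $(t,s,a)$.
- It can make an **oracle call** $(t,f)$ with $f\in\mathbb R^d$, which returns a maximizer $(s,a)$ of $f^\top\phi_t(s,a)$.

The tie-breaking rule of the oracle is part of the instance. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are universal. The proofs for Sections 3 and 4 are in the appendices.

## 3 Linear Approximate Value Iteration with Anchor Discovery

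We first construct anchors for a finite set of features, with a bound on their number that is independent of the size of the set. We then apply the construction to the features encountered during value iteration.

Fix an integer $m$ with $16\le m\le16H$. Let $c_0\ge1$ be the constant of Proposition 3, and set

$$J=\left\lceil\frac{2\ln\big(2c_0dK(H+1)^2\big)}{\ln m}\right\rceil,\qquad T=2Km^J,\qquad \tau=\frac{C^{-J}}{1+1/H},\qquad \beta=\frac{C^{-J}}{2K(H+1)}.\tag{2}$$

Then $J=O(\ln\Lambda/\ln m)$, and both $T$ and $1/\beta$ are $\Lambda^{O(1)}$.

### 3.1 Amplification Factor and Oracle Complexity of COVER

We fix a timestep of a $(K,C)$-anchored instance and drop its index. Write $\pm\Phi=\Phi\cup(-\Phi)$ and $\|f\|_*=\max_{x\in\pm\Phi}f^\top x$. Two oracle calls compute this norm and a maximizer.

**Lemma 1 (Merging Directions).** *Let $f_1,\dots,f_T$ satisfy $\|f_i\|_*=1$. With at most $2T(2eK)^m$ oracle calls, one can find $v\in\pm\Phi$ such that $f_i^\top v\ge\tau$ for at least $\beta T$ indices $i$.*

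Some signed anchor nearly maximizes a $1/(2K)$ fraction of the directions, but there are exponentially many candidates for this subset. It is much cheaper to find just $m$ directions with a common near-maximizer. Their average is a new direction, to which the same reasoning applies. After $J$ levels the group is large, and the total loss is $C^J$.

**Lemma 2 (Anchors for a Finite Set).** *There are a number $M=\Lambda^{O(1)}$ and a randomized procedure* COVER *with the following property. Given any finite $X\subseteq\Phi$, it makes $\Lambda^{O(1)}(2eK)^m$ oracle calls in expectation and returns $\mathcal K\subseteq\Phi$ such that $|\mathcal K|\le M$ and*

$$\max_{x\in X}\|x\|_{\mathcal K}\le C'\overset{def}{=}C^J(1+1/H)^3.$$

It matters that $M$ does not depend on $|X|$. Each anchor has many sampled successors, and all their features must be covered at the next timestep. Taking $\mathcal K=X$ would produce an exponentially large lookahead tree.

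### 3.2 Sample Complexity of LAVAD

Algorithm 1, LAVAD (*Linear Approximate Value iteration with Anchor Discovery*), fixes the policy one timestep at a time. Each phase builds anchors in a forward pass. It then runs the backward recursion of [Zan+19], starting from $\widehat Q_{H+1}=0$:

$$\widehat Q_{t,v}=\frac1{n_{\rm supp}}\sum_{j=1}^{n_{\rm supp}}\Big(R^{(j)}+\max_a\widehat Q_{t+1}(s^{(j)},a)\Big),\qquad \widehat Q_t(s,a)=\sum_{v\in\mathcal K_t}\theta_v\widehat Q_{t,v}.\tag{3}$$

Here $(R^{(j)},s^{(j)})$ are the samples drawn at anchor $v$, and $\theta$ attains $\|\phi_t(s,a)\|_{\mathcal K_t}$. Given $\epsilon,\delta\in(0,1)$, the parameters are

$$\overline C=e^{3+\kappa J},\quad \xi=\frac{\epsilon}{10H^2\overline C},\quad n_{\rm supp}=\left\lceil\frac{2\ln(4MH^2/\delta)}{\xi^2}\right\rceil,\quad n_{\rm roll}=\left\lceil\frac{d\ln(4d+1)+\ln(2H/\delta)}{\xi}\right\rceil.$$

**Algorithm 1** LAVAD.

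Compute a spanner of each $\Phi_t$ (Proposition 2), to be used by every call to COVER at timestep $t$. Then, for $h=1,\dots,H$:

1. Run $\widehat\pi_1,\dots,\widehat\pi_{h-1}$ from $s_0$ independently $n_{\rm roll}$ times. Let $S_h$ be the states reached.
2. For $t=h,\dots,H$, set $\mathcal K_t=\text{COVER}(\phi_t(S_t\times\mathcal A))$, draw $n_{\rm supp}$ fresh samples at each anchor, and let $S_{t+1}$ be the sampled successors.
3. Compute (3) on $S_t\times\mathcal A$ for $t=H,\dots,h$.
4. Choose $\widehat w_h$ to minimize $\max_{v\in\mathcal K_h}|w^\top v-\widehat Q_{h,v}|$. Set $\widehat\pi_h(s)=\arg\max_a\widehat w_h^\top\phi_h(s,a)$.

**Theorem 1.** *Let $0\le\kappa\le H$ and $16\le m\le16H$. On any $(K,1+\kappa/H)$-anchored instance,* LAVAD *makes $\Lambda^{O(1)}(2eK)^m$ oracle calls in expectation and draws at most $\Lambda^{O(1)}\overline C^2\ln(2/\delta)/\epsilon^2$ samples, where $\overline C\le e^3\Lambda^{O(\kappa/\ln m)}$. With probability at least $1-\delta$,*

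$$V_1^\star(s_0)-V_1^{\widehat\pi}(s_0)\le\epsilon+18H^2\,\overline C\,\epsilon^{app}.$$

The guarantee has the form of Theorem 1 of [Zan+19], with a total amplification of order $C^{JH}$ in place of $C^H$. For bounded $\kappa$ and $m=16$, both costs are polynomial. Neither depends on the number of states or actions. The remaining computation consists of arithmetic operations and linear programs, whose number and size are polynomial in the two costs and $|\mathcal A|$.

## 4 The Cost of Finding Anchor Points

Theorem 1 trades oracle calls for samples at a poor rate. The exponent of the number of calls grows linearly in $m$, while the exponent of $\overline C$ falls only as $1/\ln m$. We now show that this rate is inherent.

**Theorem 2.** *There is a constant $H_0$ such that the following holds for $H\ge H_0$, $1\le\kappa\le H^{1/4}$ and every integer $32\le m\le H^{1/4}$. There are $d\le K\le H^{61}$ and a family of $(K,1+\kappa/H)$-anchored instances, with $\epsilon^{app}=0$, deterministic transitions and exponentially many actions, such that any planner limited to*

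$$H^m\ \text{oracle calls}\qquad\text{and}\qquad H^{\kappa/(64\ln m)}\ \text{samples}$$

*returns a $1/8$-optimal policy with probability less than $1/2$ on some member of the family.*

The construction uses nested relative-entropy balls $D_0\supseteq D_1\supseteq\dots\supseteq D_L$ in a simplex, with $L$ of order $\ln H/\ln m$. Their radii shrink by a factor $m$ at each level. Polynomially many random empirical distributions suffice to enclose $D_j$. Yet in any fixed direction, they are very unlikely to protrude from $D_{j-1}$.

We scale $D_j$ by $1+j\kappa/(2H)$, and we scale the points that enclose it by the factor of $D_{j-1}$. These points are good anchors for level $j$, but level $j-1$ hides them from the oracle. An MDP built on this feature set then makes the signal decay by a factor $1+\Omega(L\kappa/H)$ per timestep.

To combine the two theorems, consider all $(K,1+\kappa/H)$-anchored instances with $K\le H^{61}$ and $\epsilon^{app}=0$. Let $N(H,\kappa)$ be the smallest budget of samples plus oracle calls with which a planner returns a $1/8$-optimal policy with probability at least $1/2$ on each of them.

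**Corollary 1.** *For $H\ge H_0$ and $2\le\kappa\le H^{1/4}$,*

$$N(H,\kappa)=H^{\Theta(\kappa/\ln\kappa)}.$$

*For any sequence $\kappa(H)\in[0,H]$, the budget $N(H,\kappa(H))$ is polynomially bounded if and only if $\kappa(H)$ is bounded.*

With given anchors, the condition $C\le1+1/H$ singled out in [Zan+19] can be relaxed to $1+O(\log H/H)$. Corollary 1 shows that this logarithmic slack disappears when the anchors must be found.

## 5 Examples

Two small examples explain why LAVAD neither uses the greedy rule nor covers all of $\Phi_t$ before learning.

**Greedy selection.** The heuristic of [Zan+19] starts from an arbitrary anchor and repeatedly adds a feature of largest interpolation norm.

**Proposition 1.** *For $d\ge2$ and $0<\eta\le1$, there is a finite feature set with the following properties. It has $d$ anchors with amplification factor $1+\eta$. For some starting point and tie-breaking rule, the greedy heuristic selects at least $\lfloor e^{d/64}\rfloor$ anchors before its amplification factor falls to $2$.*

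*Proof.* Two random sign vectors satisfy $|\sigma^\top\sigma'|>d/4$ with probability at most $2e^{-d/32}$. By a union bound, there are $\lfloor e^{d/64}\rfloor$ sign vectors $\sigma_k$ with $|\sigma_j^\top\sigma_k|\le d/4$ for $j\ne k$. Let $\Phi$ consist of the vectors $e_i$, $e_i/2$ and $x_k=(1+\eta)\sigma_k/d$. The anchors $e_1,\dots,e_d$ have amplification factor $1+\eta$.

Features outside the current span all have infinite norm, so the heuristic may begin with $e_1/2,\dots,e_d/2$. From then on $\|e_i\|_{\mathcal K}\le2$. Suppose that only points $x_j$ with $j\ne k$ have been added since. The functional $2\sigma_k$ has absolute value at most $1$ on $\mathcal K$ and equals $2(1+\eta)$ at $x_k$, so $\|x_k\|_{\mathcal K}>2$. Hence every $x_k$ is selected before any $e_i$, and the amplification factor exceeds $2$ until then. □

**Selection before learning.** Let $\Phi=\{\pm e_1,\dots,\pm e_d,\ d^{-3/4}\sigma\}$ for a uniformly random sign vector $\sigma$. This set has $d+1$ anchors with $C=1$. Let the oracle break ties against the last point. By Hoeffding's inequality, a fixed call returns that point with probability at most $e^{-\sqrt d/2}$. Until this happens, the answers do not depend on $\sigma$. The answers to $N$ calls therefore have amplification factor at least $d^{1/4}$ with probability at least $1-Ne^{-\sqrt d/2}$. This is a standard hidden-point argument (cf. [Bri+01]). LAVAD is unaffected, because it only covers features that it encounters.

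## 6 Conclusion

**Related work.** The interpolation scheme (3) and its error recursion are due to [Zan+19]. Anchor or core sets are also inputs in [YW19; SS20; NO23]. Yin et al. [Yin+22] grow a core set during planning, but assume that the action-value function of every policy is nearly linear. We know of no earlier polynomial guarantee that assumes only a linear $Q^\star$, the existence of good anchors, and a linear optimization oracle.

Weisz, Amortila and Szepesvári [WAS21] prove an exponential lower bound for linear $Q^\star$, and [WSG22] gives one with polynomially many actions. Their planners see the whole feature map, so those bounds cannot apply to a class that LAVIER solves with polynomially many samples. Our MDP borrows three ideas from [WAS21]: one special action among exponentially many, a geometrically decaying signal, and a comparison with an uninformative reference model. The hierarchy of concealed anchors is the new ingredient.

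In geometric terms, anchor sets are $\ell_1$ volumetric spanners, whose worst-case size is studied in [BMV23]. Clarkson [Cla93] and Blum, Har-Peled and Raichel [BHR19] compete with the smallest approximating polytope when the input is listed explicitly. The closest oracle result is that of Bhattacharyya, Kannan and Kumar [BKK23]. They learn a $K$-vertex polytope to Hausdorff error $\delta$ times its diameter, using $(dK)^{\mathrm{poly}(1/\delta)}$ calls to a sufficiently accurate oracle. This bound is exponential at the accuracy $\delta\approx1/H$ relevant here. The level-by-level loss in Lemma 1 resembles that of merge-and-reduce schemes, which go back to [BS80]. The passage from directions to points in Lemma 2 uses Blackwell's approachability argument [Bla56].

**Future work.** Theorem 2 leaves open whether the same threshold holds with few actions. It also does not cover stronger oracles, such as the maximization of $\|\cdot\|_{\mathcal K}$ required by the greedy heuristic. We have not optimized the constants in the exponents.

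## A Technical Tools

**Proposition 2 (Barycentric Spanners [AK08]).** *If $\Phi$ is compact and spans $\mathbb R^d$, then $O(d^2\ln(2d))$ linear optimization calls find a basis $b_1,\dots,b_d\in\Phi$ in which every point of $\Phi$ has coordinates in $[-2,2]$.*

**Proposition 3 (Sampling Halfspaces [LLS01; Blu+89]).** *There is a constant $c_0\ge1$ such that the following hold for $k$ independent draws from any distribution on $\mathbb R^d$ and all $\alpha,\beta,\delta\in(0,1)$.*

*(a) If $k\ge c_0d/\beta^2$, then with probability at least $1/2$ the empirical frequency of every closed halfspace is within $\beta/2$ of its probability.*

*(b) If $k\ge c_0\big(d\ln(2/\alpha)+\ln(1/\delta)\big)/\alpha$, then with probability at least $1-\delta$ every closed halfspace of probability at least $\alpha$ contains a draw.*

**Proposition 4 (Feige's Inequality [Fei06]).** *If $W_1,\dots,W_k$ are independent and nonnegative with mean $1$, then $\Pr(\sum_iW_i<k+1)\ge1/13$.*

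We also use the following consequence of data processing. For distributions $P,P'$ and an event $E$ with $P'(E)>0$,

$$P(E)\ln\frac1{P'(E)}\le\mathrm{KL}(P\|P')+\ln2.\tag{4}$$

## B Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Every point of $\Phi$ has $\mathcal K^\star$-norm at most $C$. Hence

$$\text{for every }f\text{ there is }v\in\pm\mathcal K^\star\text{ with }f^\top v\ge\|f\|_*/C.\tag{5}$$

A *level-$j$ group* is a set of $m^j$ indices whose average direction $\bar f$ satisfies $\|\bar f\|_*\ge C^{-j}$. The $T$ singletons are disjoint level-$0$ groups.

Take any $2K(m-1)+1$ disjoint level-$j$ groups. By (5) and the pigeonhole principle, $m$ of them share a point $v\in\pm\mathcal K^\star$ at which each of their averages is at least $C^{-j-1}$. Their union is a level-$(j+1)$ group. We can therefore find a level-$(j+1)$ group by computing the norm for every choice of $m$ of these groups. This takes at most $2\binom{2Km}{m}\le2(2eK)^m$ oracle calls.

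At each level $j<J$, we merge groups in this way until at most $2K(m-1)$ remain unused. If $n_j$ groups were formed at level $j$, then $n_{j+1}\ge(n_j-2K(m-1))/m$. Equivalently,

$$n_{j+1}+2K\ge(n_j+2K)/m.$$

Thus $n_J+2K\ge(T+2K)/m^J>2K$, and a level-$J$ group is formed. There are fewer than $T$ merges in total.

Let $v\in\pm\Phi$ maximize the average direction of this group. It was found when the group was formed. The values $f_i^\top v$ in the group are at most $1$ and have average at least $C^{-J}$. If a fraction $p$ of them are at least $\tau$, then $C^{-J}\le p+\tau$. So $p\ge C^{-J}/(H+1)$, and $pm^J\ge\beta T$. □

*Proof of Lemma 2.* Put the spanner of Proposition 2 into $\mathcal K$ and use it as the coordinate basis. Then $\Phi\subseteq[-2,2]^d$ and $\|x\|_{\mathcal K}\le\|x\|_1$ for all $x$. Divide the cube into $(4dH)^d$ cells of side $1/(dH)$, and keep one point of $X$ from each occupied cell. Call these points $x_1,\dots,x_n$. Every point of $X$ is within $\ell_1$-distance $1/H$ of one of them.

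*Step 1: serving a list of directions.* Given $f_1,\dots,f_n$, say that $v\in\pm\Phi$ *serves* index $i$ if $f_i^\top v\ge\tau f_i^\top x_i$. Indices with $f_i=0$ are served by $b_1$. While unserved indices remain, perform the following trial. Draw $T$ of them uniformly with replacement, and apply Lemma 1 to their normalized directions $f_i/\|f_i\|_*$. Keep the resulting point $v$ if it serves at least a $\beta/2$ fraction of the unserved indices.

Since $C^2\le4\le\sqrt m$, the definition of $J$ gives

$$m^JC^{-2J}\ge m^{J/2}\ge2c_0dK(H+1)^2,$$

which implies $T\ge c_0d/\beta^2$. By Proposition 3(a), with probability at least $1/2$ the halfspace $\{f:f^\top v\ge\tau\}$ contains at least a $\beta/2$ fraction of all the unserved normalized directions. Each of these satisfies $f_i^\top v\ge\tau\|f_i\|_*\ge\tau f_i^\top x_i$.

Each trial therefore succeeds with probability at least $1/2$. All indices are served after at most $1+(2/\beta)\ln n$ successes.

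*Step 2: from directions to points.* We run $r=16d^2H^2$ rounds, starting from $f_i^0=0$. In round $k$, apply Step 1 to the directions $f_i^{k-1}$. For each kept point, add to $\mathcal K$ the point of $\Phi$ that equals it up to sign. Let $v_i^k$ be the point serving $i$, and set

$$f_i^k=f_i^{k-1}+\tau x_i-v_i^k.$$

The increment has a nonpositive inner product with $f_i^{k-1}$, and its squared Euclidean norm is at most $16d$. Hence $\|f_i^r\|_2^2\le16dr$, and $\|f_i^r\|_1/r\le4d/\sqrt r=1/H$. The identity

$$\tau x_i=\frac1r\sum_{k=1}^rv_i^k+\frac{f_i^r}r$$

now gives $\|x_i\|_{\mathcal K}\le(1+1/H)/\tau=C^J(1+1/H)^2$. Passing to an arbitrary point of $X$ adds at most $1/H$, so its norm is at most $C'$.

The number of anchors is at most

$$M=d+r\big\lceil1+(2d/\beta)\ln(4dH)\big\rceil=\Lambda^{O(1)}.$$

The expected number of trials is at most $2M$. Only sampled directions are normalized, so each trial makes at most $2T+2T(2eK)^m$ oracle calls. □

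## C Proof of Theorem 1

*Proof.* LAVAD calls COVER at most $H^2$ times and draws at most $H^2(n_{\rm roll}+Mn_{\rm supp})$ samples. This gives both cost bounds. For the accuracy, note that $(C')^H\le\overline C$ and define

$$\Delta=H\overline C(\xi+2\epsilon^{app}).$$

*Errors at the anchors.* Samples are drawn after their anchor has been chosen, and $R+V_{t+1}^\star(s')\in[0,2]$. There are at most $MH^2$ anchors over all phases. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the sample mean of $R+V_{t+1}^\star(s')$ is within $\xi$ of the value of $Q_t^\star$ at every one of them. We work on this event.

Fix a phase $h$. Let $E_t=\max_{v\in\mathcal K_t}|\widehat Q_{t,v}-(w_t^\star)^\top v|$, with $E_{H+1}=0$. For $s'\in S_{t+1}$ and every action $a$, Lemma 2 gives

$$|\widehat Q_{t+1}(s',a)-Q_{t+1}^\star(s',a)|\le C'E_{t+1}+\epsilon^{app}.$$

Consequently $E_t\le\xi+2\epsilon^{app}+C'E_{t+1}$, and so $C'E_h\le\Delta$.

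Put $u=\widehat w_h-w_h^\star$. The vector $w_h^\star$ has residual $E_h$ in step 4, so $|u^\top v|\le2E_h$ for all $v\in\mathcal K_h$. We use the coordinates of the spanner of $\Phi_h$, which is contained in $\mathcal K_h$. Then

$$\|u\|_\infty\le2\Delta,\qquad\max_a|u^\top\phi_h(s,a)|\le2\Delta\quad\text{for all }s\in S_h.\tag{6}$$

*Errors at unseen states.* Condition on the earlier phases. The states in $S_h$ are independent draws from the law $\nu_h$ of the state at timestep $h$ under $\widehat\pi$.

Let $\mathcal U$ be the grid of mesh $\Delta/d$ in $[-2\Delta,2\Delta]^d$. It has $(4d+1)^d$ points and is fixed before $S_h$ is drawn. Call a state $s$ *bad* for $\bar u\in\mathcal U$ if $\max_a|\bar u^\top\phi_h(s,a)|>3\Delta$. Except with probability

$$(4d+1)^d(1-\xi)^{n_{\rm roll}}\le\delta/(2H),$$

every grid point with no bad state in $S_h$ has bad states of $\nu_h$-measure at most $\xi$.

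Let $\bar u$ be a grid point nearest to $u$. Since $\|\phi_h(s,a)\|_1\le2d$, we have $|(u-\bar u)^\top\phi_h(s,a)|\le\Delta$ everywhere. By (6), $\bar u$ has no bad state in $S_h$. Outside a set of states of measure at most $\xi$, it follows that

$$\max_a|\widehat w_h^\top\phi_h(s,a)-Q_h^\star(s,a)|\le4\Delta+\epsilon^{app}.$$

At such states the greedy action loses at most $8\Delta+2\epsilon^{app}\le9\Delta$. At the others it loses at most $1$.

*Policy loss.* All these events hold together with probability at least $1-\delta$. Telescoping the Bellman equation gives

$$V_1^\star(s_0)-V_1^{\widehat\pi}(s_0)=\sum_{h=1}^H\mathbb E_{s\sim\nu_h}\big[V_h^\star(s)-Q_h^\star(s,\widehat\pi_h(s))\big]\le H(9\Delta+\xi)\le\epsilon+18H^2\overline C\epsilon^{app}.\qquad\square$$

## D Proof of Theorem 2

Throughout this section $H$ exceeds a sufficiently large universal constant $H_0\ge32^4$. Set

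$$L=\left\lfloor\frac{\ln H}{4\ln m}\right\rfloor,\quad\ell=m^L,\quad n=\ell H^3,\quad\eta=\frac\kappa{2H},\quad g=L\eta,\quad\lambda_j=1+j\eta,\quad\rho=1+\frac g2.$$

The assumptions on $m$ and $\kappa$ give

$$L\ge\max\Big\{1,\frac{\ln H}{8\ln m}\Big\},\qquad32\le\ell\le H^{1/4},\qquad\frac1{2H}\le g\le\frac1{4\ell}.\tag{7}$$

The last inequality holds because $4\ell g\le2\ln H/\sqrt H$.

### D.1 Concealed Anchors

Let $\mu$ be the uniform distribution on $[n]$. For $0\le j\le L$, let $D_j$ be the set of probability vectors $y\in\mathbb R^n$ with $\mathrm{KL}(y\|\mu)\le m^{-j}\ln n$. These sets are compact, convex and decreasing, and $D_0$ is the whole simplex. Define

$$B=\mathrm{conv}\Big(\{0\}\cup\bigcup_{j=0}^L\lambda_jD_j\Big).$$

Let $Y_j$ be the empirical distribution of $m^j$ independent draws from $\mu$.

**Lemma 3 (Hiding and Covering).** *Let $1\le j\le L$.*

*(a) For every $f\in\mathbb R^n$, we have $\Pr\big(f^\top Y_j>\max_{y\in D_{j-1}}f^\top y\big)\le n^{-m}$.*

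*(b) With probability at least $1-1/n$, the convex hull of $n^{16}$ independent copies of $Y_j$ contains $D_j$.*

*Proof.* Write $r=m^j$, and let $I_1,\dots,I_r$ be the draws.

(a) This is the convex form of Sanov's bound [Csi84], whose proof we recall. Suppose that the event has probability $p>0$. Let $\nu$ be the law of the draws conditioned on it, and let $\bar y$ be the average of the marginals $\nu_i$. Then $\bar y$ is the conditional mean of $Y_j$, so $f^\top\bar y>\max_{y\in D_{j-1}}f^\top y$ and $\bar y\notin D_{j-1}$. By convexity and superadditivity of relative entropy,

$$m\ln n<r\,\mathrm{KL}(\bar y\|\mu)\le\sum_i\mathrm{KL}(\nu_i\|\mu)\le\mathrm{KL}(\nu\|\mu^{\otimes r})=\ln(1/p).$$

(b) Fix $y\in D_j$ and $f\in\mathbb R^n$, and let $f_{\max}$ be the largest entry of $f$. Consider the event

$$E=\Big\{\sum_{i=1}^{r-1}(f_{\max}-f_{I_i})\le r\,(f_{\max}-f^\top y)\Big\}.$$

If the draws came from $y$, then $E$ would have probability at least $1/13$. When $f^\top y<f_{\max}$ this is Proposition 4, and otherwise the sum vanishes almost surely. The relative entropy between $y^{\otimes(r-1)}$ and $\mu^{\otimes(r-1)}$ is at most $\ln n$. By (4), $E$ has probability at least $(2n)^{-13}$ under $\mu$.

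Independently, $f_{I_r}=f_{\max}$ with probability at least $1/n$. Together the two events imply $f^\top Y_j\ge f^\top y$. Thus every closed halfspace that meets $D_j$ contains $Y_j$ with probability at least $2^{-13}n^{-14}$.

By Proposition 3(b), $O(n^{15}\ln n)$ copies, and hence $n^{16}$ copies, hit all these halfspaces with probability at least $1-1/n$. On that event, no point of $D_j$ can be strictly separated from their convex hull. □

Let $Z=\{0,\dots,\ell-1\}^{H^3}$, and identify $[n]$ with $[H^3]\times\{0,\dots,\ell-1\}$. For $z\in Z$, put $A_z=\{(k,c):c\ne z_k\}$. For a vector $x$ and a set $A$, we write $x(A)=\sum_{i\in A}x_i$, and $\mathrm{unif}(A)$ for the uniform distribution on $A$.

**Lemma 4 (Large Values Are Rare).** *For each $z\in Z$, $\mathrm{unif}(A_z)\in D_L$. For each fixed $x\in B$ and uniformly random $z$, we have $\Pr(x(A_z)>1)\le e^{-H}$.*

*Proof.* The first claim follows from $-\ln(1-1/\ell)\le2/\ell\le m^{-L}\ln n$.

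For the second, the sets $D_1,\dots,D_L$ all lie in the convex set $D_1$. Hence $x\le(1-\alpha)y_0+\alpha(1+g)y$ coordinatewise, for some $\alpha\in[0,1]$, $y_0\in D_0$ and $y\in D_1$. Since $g\le1/(4\ell)$, it suffices to show that $y(A_z)\le1-1/(4\ell)$ with probability at least $1-e^{-H}$.

Call a coordinate *heavy* if $y_i>n^{-1/2}$, and *light* otherwise. The heavy coordinates have $\mu$-measure at most $n^{-1/2}$. By (4), their $y$-measure is at most $2/m+2\ln2/\ln n\le1/2$.

The light mass of $y$ outside $A_z$ is therefore a sum of $H^3$ independent variables in $[0,n^{-1/2}]$, with total mean at least $1/(2\ell)$. By the multiplicative Chernoff bound, it falls below $1/(4\ell)$ with probability at most $\exp(-\sqrt n/(16\ell))\le e^{-H}$. □

### D.2 The Hard Instances

The sets $A_z$ overlap heavily. We separate them with the polynomial designs of [NW94]. Choose a prime $q\in[8H^4,16H^4]$, and let $G_z\subset\mathbb F_q^2$ be the graph of the polynomial with coefficient vector $z$. Each graph has $q$ points, and two distinct graphs share fewer than $H^3$ points.

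We work in $\mathbb R^{q^2}\otimes\mathbb R^n$, viewed as $q^2$ blocks of dimension $n$. Define

$$\mathcal X=\mathrm{conv}\bigcup_{i\in\mathbb F_q^2}(e_i\otimes B),\qquad w_z=\mathbf 1_{G_z}\otimes\mathbf 1_{A_z},\qquad x_z=\mathrm{unif}(G_z)\otimes\mathrm{unif}(A_z).$$

Then $0\le w_z^\top x\le1+g$ on $\mathcal X$, and

$$(1+g)x_z\in\mathcal X,\qquad w_z^\top x_z=1,\qquad w_z^\top x_a\le\frac1{8H}\quad\text{for }a\in Z\setminus\{z\}.\tag{8}$$

The blocks of any $x\in\mathcal X$ sum to a point $\bar x\in B$, and $w_z^\top x\le\bar x(A_z)$. By Lemma 4,

$$\Pr_z\big(w_z^\top x>1\big)\le e^{-H}\quad\text{for each fixed }x\in\mathcal X.\tag{9}$$

An instance is determined by three independent random choices:

- a uniform $z\in Z$;
- a uniform $\omega\in[0,1]$;
- for each $1\le j\le L$, independent copies $Y_{j,1},\dots,Y_{j,n^{16}}$ of $Y_j$.

The *hidden points* are the vectors $\lambda_{j-1}\,e_i\otimes Y_{j,k}$, over all $i$, $j$ and $k$.

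The state space is the disjoint union of $\{s_0,\bot\}$, $\mathcal X$ and $[0,1]$. The action space is $Z\cup\{\mathrm{stay}\}$. The features have dimension $d=1+q^2n$ and do not depend on $t$. Put $\gamma_t=\rho^{1-t}/8$.

**Ordinary states.** These are the states in $\mathcal X\cup\{s_0\}$. For $a\in Z$, define $c_a(s)=\min\{w_a^\top s,1\}$ on $\mathcal X$, and $c_a(s_0)=1$. Let

$$\psi(s,a)=\big(g/2+\rho\,c_a(s)\big)x_a\quad(a\in Z),\qquad\psi(s,\mathrm{stay})=s\quad(s\in\mathcal X),\qquad\psi(s_0,\mathrm{stay})=0.$$

These points lie in $\mathcal X$, because $g/2+\rho=1+g$. The pair $(s,a)$ has feature $(1,\psi(s,a))$ and moves to the state $\psi(s,a)$. For $t<H$, its reward is deterministic and equals

$$\gamma_t\max\{w_z^\top\psi(s,a)-1,\,0\}.$$

For $t=H$, its reward is Bernoulli with mean $1/4+\gamma_H(1+w_z^\top\psi(s,a))$.

**Other states.** The states in $[0,1]\cup\{\bot\}$ move to $\bot$. Except at $\omega$, their features and rewards are zero. At $\omega$, the actions enumerate the hidden points with repetition, which is possible because $|Z|=\ell^{H^3}$. The action assigned to a hidden point $v$ has feature $(1,v)$ and deterministic reward $1/4+\gamma_t(1+w_z^\top v)$.

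**Oracle.** For each direction, fix a maximizer among the pairs at ordinary states and $\bot$. This choice does not depend on $z$, $\omega$ or the hidden points. The oracle returns it unless a pair at $\omega$ is strictly better, in which case it returns a best such pair.

**Lemma 5 (Realizability).** *Every instance satisfies $Q_t^\star=(w_t^\star)^\top\phi$ with $w_t^\star=(1/4+\gamma_t,\ \gamma_tw_z)$. Its rewards and optimal values lie in $[0,1]$. Every $1/8$-optimal policy plays $z$ at $s_0$.*

*Proof.* At states that are not ordinary, the formula holds by definition. At an ordinary state $s$, we claim that

$$\max_aw_z^\top\psi(s,a)=g/2+\rho\,c_z(s).\tag{10}$$

Action $z$ attains this value. By (7) and (8), any other action in $Z$ has value at most $(1+g)/(8H)\le g/2$. The action stay has value $0$ at $s_0$, and value $w_z^\top s$ at $s\in\mathcal X$. If $w_z^\top s\le1$, this value equals $c_z(s)$. Otherwise it is at most $1+g$, which is then the right side of (10). This proves the claim.

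We now use backward induction. At $t=H$ the formula is the definition of the mean reward. If it holds at $t+1$, then (10) gives, for $x\in\mathcal X$,

$$V_{t+1}^\star(x)=\tfrac14+\gamma_{t+1}\big(1+g/2+\rho\,c_z(x)\big)=\tfrac14+\gamma_t\big(1+\min\{w_z^\top x,1\}\big).$$

Taking $x=\psi(s,a)$ and adding the reward yields $Q_t^\star(s,a)=1/4+\gamma_t(1+w_z^\top\psi(s,a))$, as required.

All values and mean rewards lie in $[0,5/8]$. At $s_0$ and $t=1$, any action other than $z$ loses at least $\gamma_1(1+g-g/2)=\rho/8>1/8$. □

**Lemma 6 (Good Anchors Exist).** *Let $K=1+q^2(n+Ln^{16})$. Then $K\le H^{61}$, and with probability at least $1-L/n$ the instance is $(K,1+\kappa/H)$-anchored.*

*Proof.* The bound on $K$ follows from $q^2\le256H^8$, $n\le H^{13/4}$ and $L\le\ln H$.

Let $\mathcal V$ consist of $0$, the coordinate vectors and the hidden points. Every $(1,v)$ with $v\in\mathcal V$ is a feature, and we take these features as the anchors. They span $\mathbb R^d$. The feature set is the union of $\{0\}$, $\{1\}\times\mathcal X$ and the anchors, so it is compact.

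Suppose that the event of Lemma 3(b) holds for every $j$. Since $\lambda_j\le(1+\eta)\lambda_{j-1}$ and $0\in\mathcal V$, each set $e_i\otimes\lambda_jD_j$ with $j\ge1$ lies in $(1+\eta)\,\mathrm{conv}\,\mathcal V$. The coordinate vectors give the same inclusion for $j=0$. Hence every $x\in\mathcal X$ equals $(1+\eta)x'$ for some $x'\in\mathrm{conv}\,\mathcal V$, and

$$(1,x)=(1+\eta)(1,x')-\eta\,(1,0).$$

The interpolation norm of $(1,x)$ is therefore at most $1+2\eta=1+\kappa/H$. All other features are zero or are anchors. □

### D.3 Indistinguishability

*Proof of Theorem 2.* Since $g\le1/128$, we have $(H-1)\ln\rho\ge gH/4=L\kappa/8$. By (7), the sample budget $N$ satisfies

$$N\le H^{\kappa/(64\ln m)}\le\rho^{H-1}=\frac1{8\gamma_H}.\tag{11}$$

Also $e^{-H}\le3\gamma_H$, because $\rho^{H-1}\le e^{H/256}$. We make the planner stop at its budgets on every input, including inputs that are not anchored.

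Define a *reference model* as follows. All states of $[0,1]$ have zero features and rewards. At ordinary states, rewards are zero for $t<H$ and Bernoulli with mean $1/4$ for $t=H$. The oracle always returns the fixed maximizer. Everything else is unchanged. The run of the planner on this model is independent of $z$, $\omega$ and the hidden points.

Couple this run with the run on the random instance. Both use the same internal randomness, and both generate the reward of the $k$-th sample from the same fresh uniform variable. The runs coincide unless some query of the reference run is answered differently by the instance. This can happen in three ways.

1. *A feature evaluation or sample uses the state $\omega$.* The reference run makes at most countably many queries, so this has probability zero.

2. *An oracle call returns a hidden point.* Suppose that $\lambda_{j-1}e_i\otimes Y_{j,k}$ is returned. It is strictly better than all of $e_i\otimes\lambda_{j-1}D_{j-1}\subseteq\mathcal X$. The event of Lemma 3(a) therefore occurs for block $i$ of the query direction. Over all calls and hidden points, the probability is at most $H^mKn^{-m}\le H^{61-2m}\le H^{-3}$.

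3. *A sample at an ordinary state returns a different reward.* For $t<H$, this has probability at most $e^{-H}$ by (9). For $t=H$, the two Bernoulli means differ by at most $3\gamma_H$. By (11), the total probability is at most $3\gamma_HN\le3/8$.

The reference run returns a policy that plays $z$ at $s_0$ with probability at most $1/|Z|$. By Lemma 5, the planner succeeds on the random instance with probability at most $3/8+H^{-3}+1/|Z|$.

Let the family consist of the instances that are $(K,1+\kappa/H)$-anchored. By Lemma 6, the success probability conditioned on this family is at most

$$\frac{3/8+H^{-3}+1/|Z|}{1-L/n}<\frac12.$$

It is therefore below $1/2$ on some member of the family. □

## E Proof of Corollary 1

*Proof.* For the upper bound, apply Theorem 1 with $m=16+\lceil\sqrt\kappa\rceil$, $\epsilon=1/8$ and $\delta=1/4$. Stop the algorithm if its number of oracle calls exceeds four times the bound on their expectation. By Markov's inequality, it still succeeds with probability at least $1/2$. Here $\Lambda\le H^{123}$, and both $m$ and $1+\kappa/\ln m$ are $O(\kappa/\ln\kappa)$.

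For the lower bound, apply Theorem 2 with $m=\max\{32,\lfloor\kappa\rfloor\}$. Then $\ln m\le5\ln\kappa$, and both budgets in that theorem are at least $H^{\kappa/(320\ln\kappa)}$.

Finally, $N(H,\kappa)$ is nondecreasing in $\kappa$. A bounded sequence $\kappa(H)$ thus gives a polynomial budget. If the sequence is unbounded, then $\min\{\kappa(H),H^{1/4}\}$ tends to infinity along a subsequence, and so does the exponent in the lower bound. □
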